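# On Blackbox Backpropagation with Fewer Constraints than Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

When the $n\times n$ Jacobian of a blackbox is known to be symmetric, one forward call backpropagates a gradient through it. Symmetry consists of about $n^2/2$ linear equations. We ask what can be done with fewer. For every fixed $0<\varepsilon<1/2$, we show that the best convex prior with at most $\varepsilon n^2$ equations needs $\exp(\Theta(\sqrt{\log n}))$ noiseless calls, and we determine the order of the exponent as $\varepsilon\to0$. Below this many calls, no prior is appreciably more economical than symmetry. Above it, a vanishing fraction of equations suffices, although recovering the Jacobian then takes almost $n$ calls. The main ingredient is a balance theorem: a transpose-invariant space defined by a short matrix equation has symmetric and skew-symmetric parts of nearly equal dimension.

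## 1 Introduction

Reverse-mode differentiation asks each node of a computation graph for $\mathbf J^T\mathbf p$, where $\mathbf J$ is the node's Jacobian and $\mathbf p$ is an incoming gradient. A blackbox node offers only finite differences, that is, products $\mathbf J\mathbf d$. Choromanski and Sindhwani [7] proposed to bridge this gap with prior knowledge, encoded as a convex set $\mathcal C\ni\mathbf J$. Their simplest example is a symmetric Jacobian, for which the single call $\mathbf d=\mathbf p$ is enough.

Symmetry is a great deal to know about a blackbox. *How little can we know and still backpropagate cheaply?*

A *prior* is a nonempty convex set $\mathcal C\subseteq\mathbb R^{n\times n}$. Its number of *constraints* is the codimension of its affine hull, so inequalities are not charged. A *call* returns $\mathbf J\mathbf d$ exactly. The prior *admits backpropagation with $k$ calls* if some measurable algorithm, possibly adaptive and randomized, makes at most $k$ calls and returns $\mathbf J^T\mathbf p$ with probability at least $2/3$, for each $\mathbf J\in\mathcal C$ and each $\mathbf p$. We study

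$$k_n(\varepsilon)=\min\{k:\ \text{some prior with at most }\varepsilon n^2\text{ constraints admits backpropagation with }k\text{ calls}\}.$$

Symmetry gives $k_n(1/2)=1$. For sparsity patterns and symmetric blocks, one half is a hard limit. Each such constraint involves at most two entries, so some row keeps $(1-2\varepsilon)n$ unconstrained entries, and reading that row takes as many calls. Recovering all of $\mathbf J$ takes at least $(1-\varepsilon)n$ calls under any prior. One might therefore expect $k_n(\varepsilon)$ to jump from $1$ to order $n$ at one half. It does jump there, but to a much smaller value.

Work on transpose-free linear algebra proves limitations for particular tasks and matrix classes [5, 10]. Work on physical backpropagation gives sufficient conditions, such as reciprocity and its twisted forms [4]. We know of no earlier result that optimizes over the prior.

The closest mathematics concerns matrix rigidity. Alman and Williams [1] showed that changing a small fraction of the entries of the Walsh–Hadamard matrix can make its rank subpolynomial. Cao, Qi and Wang [6] recently proved lower bounds at rank $\exp(\Theta(\sqrt{\log n}))$, using a theorem of OpenAI on tensors placed in the plane. Their bound over general fields has error fraction $1/512$. Over $\mathbb F_3$ they reach every fraction below $1/2$ by an entrywise majority vote. Our errors will be low-rank operators, which can spoil every entry, so that vote is unavailable.

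**Technical Preview, Contributions and Outline:**

- In §2 we reduce the question to approximating transposition, in rank, by a short sum of maps $\mathbf X\mapsto\mathbf B\mathbf X\mathbf A$.
- In §3 we prove that, uniformly for $0<\varepsilon\le\varepsilon_0<1/2$ and large $n$,
$$\log k_n(\varepsilon)=\Theta\Big(\min\big\{\log n,\ \sqrt{\log n\,\log(1/\varepsilon)}\big\}\Big).$$
The construction and the lower bound for very small $\varepsilon$ adapt existing techniques. The principal new result is the balance theorem of §3.4.1, which places the jump exactly at $1/2$. Its proof repeatedly replaces a subspace by its sum or its intersection with a random rotation of itself.
- In §4 we give explicit examples at moderate dimensions.

The lower bounds use one deep external result, stated as Theorem B.1 in the Appendix.

**Notation:** Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. We write $\tau$ or $\tau_n$ for transposition, viewed as a linear operator on $n\times n$ matrices. The *relative rank* of an operator is its rank divided by the dimension of its domain.

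## 2 The Link between Backpropagation and Kronecker Rank

A linear map between matrix spaces is *elementary* if it has the form $\mathbf X\mapsto\mathbf B\mathbf X\mathbf A$. The *Kronecker rank* $\operatorname{kr}F$ is the least number of elementary maps that sum to $F$. It is submultiplicative under composition and tensor products.

Suppose $F(\mathbf X)=\sum_{i\le k}\mathbf B_i\mathbf X\mathbf A_i$. Every $\mathbf J\in\ker(\tau-F)$ satisfies

$$\mathbf J^T\mathbf p=\sum_{i=1}^k\mathbf B_i\,\mathbf J(\mathbf A_i\mathbf p).\tag{1}$$

This is a backpropagation rule with $k$ calls, for a prior with $\operatorname{rank}(\tau-F)$ constraints. Define

$$\rho(n,k)=\min\{\operatorname{rank}(\tau_n-F)/n^2:\ F\text{ real},\ \operatorname{kr}F\le k\}.$$

**Lemma 2.1.** *Some linear prior with $\rho(n,k)n^2$ constraints admits backpropagation with $k$ deterministic, nonadaptive calls. Every prior that admits backpropagation with $k$ calls has at least $\rho(n,k)n^2-kn$ constraints.*

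The first assertion is (1). The second is proved in Appendix A by a tangent-space argument, of the kind used to compare notions of tensor rank [8].

As a four-index tensor, $\tau$ is the noncommutative polynomial $\sum_{i,j}x_iy_jx_iy_j$. Its decompositions were studied by Hrubeš, Wigderson and Yehudayoff [12], and Hrubeš [11] found subquadratic circuits for it. Our concern is the unbalanced regime in which one rank is subpolynomial and the other is a prescribed fraction of $n^2$.

## 3 Backpropagation through Weakly Constrained Jacobians

We build $F$ in three steps:

- `Shear`: factor transposition into tensor powers of small triangular maps (§3.1).
- `Split`: refactor each power into maps that have few short-range terms (§3.2).
- `Truncate`: remove atypical rows, which eliminates the long-range terms (§3.3).

Three-pass shears and heights on control bits come from recent Walsh–Hadamard circuits. See Ye [14], who credits Alman and Bebel, and whose Lemma 15.3 contains a closely related expansion. Rounding along a tree was used over $\mathbb F_3$ in [6, Lemma 4.1]. We give a self-contained real version suited to transposition.

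### 3.1 Heights and Shears

A *height* is a real function $h$ on row indices. The *gain* of a nonzero elementary map $\mathbf X\mapsto\mathbf B\mathbf X\mathbf A$ is $\min\{h(i')-h(i):B_{i'i}\ne0\}$. Put

$$\|F\|_h=\min\sum_l e^{-\operatorname{gain}(F_l)},$$

where the minimum is over decompositions $F=\sum_lF_l$ into nonzero elementary maps. It is attained because gains take finitely many values.

This quantity is subadditive and submultiplicative, and $\|\mathrm{id}\|_h\le1$. It is also submultiplicative under tensor products when the heights are added. Erasing entries of $\mathbf B$ cannot decrease a gain.

Call $T$ *light* for $h$ if $\|T-\mathrm{id}\|_h\le2^{-14}$.

Let $\sigma(h)$ be the least $\sigma\ge 0$ such that $\mathbb Ee^{s(h-\mathbb Eh)}\le e^{s^2\sigma^2/2}$ for all real $s$, under a uniform row index. We use three standard facts: $\sigma$ is a seminorm, $\sigma^2$ is subadditive on independent sums, and $\sigma(h)\le r/2$ if $h$ takes values in an interval of length $r$.

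Index the rows and columns of a $4\times4$ matrix by two bits each. Then $\tau_4=z_1z_2$, where $z_l$ exchanges the $l$th row bit with the $l$th column bit. Each $z_l$ is an involution of Kronecker rank at most four.

Let $R$ move the rows whose second bit is $0$ to the corresponding rows with second bit $1$, and annihilate the others. Let $L$ do the reverse. Both are elementary and commute with $z_1$. From $R^2=0$, $RL+LR=\mathrm{id}$ and $RLR=R$ we get

$$(\mathrm{id}+z_1R)(\mathrm{id}-z_1L)(\mathrm{id}+z_1R)=z_1(R-L).$$

The map $R-L$ has the elementary inverse $L-R$. Since $4e^{-12}<2^{-14}$, each factor on the left is light for a height equal to $\pm12$ times the second row bit. The same argument applies to $z_2$. Thus $\tau_4$ is a product of two elementary maps and six light maps whose heights have $\sigma\le6$.

### 3.2 Splitting along a Tree

A tensor product $S$ of $64$ light maps satisfies

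$$\|S-\mathrm{id}\|_h\le(1+2^{-14})^{64}-1\le2^{-7}$$

for the summed height $h$. The next lemma restores lightness.

**Lemma 3.1.** *If $\|S-\mathrm{id}\|_h\le2^{-7}$ and $r>0$, then $S=T_0T_1$, where $T_0,T_1$ are light for heights $h_0,h_1$ with*
$$\sigma(h_0)\le(1+6/r)\sigma(h)+3,\qquad\sigma(h_1)\le r.$$

*Proof.* Put $g=\lfloor h/r\rfloor$. Every term in an optimal decomposition of $S-\mathrm{id}$ has positive gain. Divide each left factor into the entries that preserve $g$ and those that increase it. This gives $S=\mathrm{id}+P+Q$, where $P$ collects the former. The map $P$ strictly raises $h$, so it is nilpotent.

Take $T_1=\mathrm{id}+P$ and $h_1=2(h-rg)\in[0,2r)$. Passing from $h$ to $h_1$ doubles the gain of each term of $P$. Hence $\|P\|_{h_1}\le(2^{-7})^2$.

Take $T_0=\mathrm{id}+Q\sum_{j\ge0}(-P)^j$ and $h_0=h+6g$. Then $T_0T_1=S$. The terms of $P$ keep their gains, and the gains of the terms of $Q$ increase by at least $6$. Therefore
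$$\|T_0-\mathrm{id}\|_{h_0}\le \frac{e^{-6}2^{-7}}{1-2^{-7}}<2^{-14}.$$
Finally, $h_0-(1+6/r)h$ takes values in $[-6,0]$. ∎

Consider a tensor product of $64^j$ light maps with $\sigma\le6$. By induction on $j$, it is an ordered product of $2^j$ light maps indexed by binary words $\omega$ of length $j$. To pass from level $j-1$ to level $j$, tensor the corresponding factors of $64$ such products, and split each result with $r=2^j$. The resulting heights have $\sigma\le\sigma_\omega$, where

$$\sigma_\emptyset=6,\qquad\sigma_{\omega0}=8(1+6\cdot2^{-j})\sigma_\omega+3,\qquad\sigma_{\omega1}=2^j\qquad(|\omega|=j-1).$$

Let $i(\omega)$ be the position of the last $1$ in $\omega$, or zero if there is none. Dividing the recurrence by $8^j$ and using $\prod_{l\ge1}(1+6\cdot2^{-l})\le e^6$ gives

$$\sigma_\omega\le C\,8^j4^{-i(\omega)}\qquad(|\omega|=j).\tag{2}$$

At most $2^i$ words of length $j$ have $i(\omega)=i$.

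### 3.3 Truncation

Let $T$ be light for $h$, with $\sigma(h)\le\sigma$. Let $\Pi$ zero out the rows on which $|h-\mathbb Eh|>\sigma\sqrt{2v}$. These are at most a $2e^{-v}$ fraction of the rows, so $T-\Pi T\Pi$ has relative rank at most $4e^{-v}$. Only terms of gain at most $2\sigma\sqrt{2v}$ survive in $\Pi T\Pi$. Since $\|T\|_h\le2$,

$$\operatorname{kr}(\Pi T\Pi)\le2e^{2\sigma\sqrt{2v}}.\tag{3}$$

**Proposition 3.2.** *For $n\ge16$ and $0<\varepsilon\le1/2$, there is $k\le\exp\big(C\sqrt{\log n\log(1/\varepsilon)}\big)$ with $\rho(n,k)\le\varepsilon$.*

*Proof.* First consider $\tau_{4^t}=\tau_4^{\otimes t}$ with $t\ge1$. By §3.1, it is a product of two elementary maps and six tensor powers of light maps. Pad each power with identity maps on $1\times1$ matrices until it has $64^j<64t$ factors, and apply §3.2.

Given $u\ge1$, truncate the factor indexed by $\omega$ with $v=u+2i(\omega)$. Rank errors are subadditive under composition, so the total relative error is at most
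$$6\sum_{i\ge0}2^i\cdot4e^{-u-2i}\le36e^{-u}.$$
By (2) and (3), the resulting map $F$ satisfies
$$\log\operatorname{kr}F\le6\cdot2^j\log2+C\,8^j\sum_{i\ge0}2^{-i}\sqrt{u+2i}=O(\sqrt{tu}).$$
For $t=0$, take $F=\mathrm{id}$.

Now let $n$ be general. If $\varepsilon<n^{-1/2}$, use $\tau_n$ itself, which has Kronecker rank at most $n^2$. Otherwise choose the largest $t$ with $4^t\le\varepsilon n/4$, and write $n=n_04^t+n_1$ with $0\le n_1<4^t$. Then $n_0\le16/\varepsilon$.

Discarding $n_1$ rows and columns costs relative rank at most $\varepsilon/2$. On the remaining block use $\tau_{n_0}\otimes F$ with $u=\log(72/\varepsilon)$, which costs at most another $\varepsilon/2$. The extra factor $n_0^2$ in the Kronecker rank fits the stated bound because $\log(1/\varepsilon)\le\log n$. ∎

### 3.4 Theoretical Guarantees

#### 3.4.1 Balance of short matrix equations

Write $\mathrm{Sym}$ and $\mathrm{Skew}$ for the complex matrices with $\mathbf X^T=\mathbf X$ and $\mathbf X^T=-\mathbf X$. An equation $\sum_i\mathbf B_i\mathbf X\mathbf A_i=0$ with few terms can barely tell these spaces apart, whatever its coefficients.

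**Theorem 3.3** (balance). *Let $N\ge3$ and $k\ge1$. Let $G$ be an operator on $\mathbb C^{N\times N}$ with $\operatorname{kr}G\le k$ whose kernel $H$ is closed under transposition. Then*
$$\big|\dim(H\cap\mathrm{Sym})-\dim(H\cap\mathrm{Skew})\big|\le CN^2\,\frac{\log(k\log N)}{\sqrt{\log N}}.$$

An example in §4 shows that the power of $\log N$ in the denominator is optimal.

#### 3.4.2 The number of calls

We can now state the main result.

**Theorem 3.4.**

1. *For $n\ge3$ and $k\ge1$, every prior that admits backpropagation with $k$ calls has at least*
$$\left(\frac12-C\,\frac{\log(k\log n)}{\sqrt{\log n}}\right)n^2$$
*constraints.*

2. *For each $0<\varepsilon_0<1/2$ there is $c>0$ such that, for all sufficiently large $n$ and all $0<\varepsilon\le\varepsilon_0$,*
$$c\Lambda\le\log k_n(\varepsilon)\le C\Lambda,\qquad\Lambda=\min\big\{\log n,\sqrt{\log n\log(1/\varepsilon)}\big\}.$$
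*The upper bound uses a linear prior and deterministic, nonadaptive calls.*

Both theorems are proved in the Appendix. In particular, the least possible fraction of constraints tends to $1/2$ when $\log k=o(\sqrt{\log n})$, and to $0$ when $\log k/\sqrt{\log n}\to\infty$.

## 4 Examples

**4.1. Explicit priors below one half.** The constants above are large, but the phenomenon is visible at moderate dimensions. We use the degree-one case of the interpolation idea in [1].

Let $n=q^t$ with $t=2s+1$. Write indices in base $q$, and let $z_l$ exchange the $l$th digits of the row and column index. These maps are commuting involutions with $\operatorname{kr}z_l\le q^2$, and their product is $\tau$. Consider the prior

$$\mathbf J^T=(-1)^s(z_1+\dots+z_t)(\mathbf J).$$

A joint eigenspace satisfies this equation exactly when $s$ or $s+1$ of its eigenvalues are $-1$. The $-1$ eigenspace of each $z_l$ has relative dimension $(1-1/q)/2$. The prior therefore has dimension $\binom ts4^{-s}(1-q^{-2})^sn^2$, and rule (1) uses at most $tq^2$ calls. For $q=10$ these formulas give:

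| $t$ | $n$ | constraints$/n^2$ | calls sufficient to backpropagate | calls necessary to recover $\mathbf J$ |
|---|---|---|---|---|
| 3 | $10^3$ | 0.2575 | 300 | 743 |
| 5 | $10^5$ | 0.3874 | 500 | 61,257 |
| 7 | $10^7$ | 0.4694 | 700 | 5,306,323 |

**4.2. An unbalanced kernel.** Take $q=2$ and $N=2^t$. The largest eigenspace of $z_1+\dots+z_t$ has relative dimension $\Theta(1/\sqrt t)$, by the binomial distribution. It is the kernel of a map of Kronecker rank at most $4t+1$, and it lies entirely in $\mathrm{Sym}$ or entirely in $\mathrm{Skew}$. At this rank, Theorem 3.3 is sharp up to a factor $O(\log\log N)$.

**4.3. Scope.** Our results concern exact products, and we make no claim about noisy or approximate backpropagation. We also do not determine the leading constant in Theorem 3.4, or the order of $\log k_n(\varepsilon)$ when $\varepsilon$ approaches $1/2$ with $n$.

## Appendix A: Proof of Lemma 2.1

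Let $\mathcal L$ be the direction space of the affine hull of $\mathcal C$, and fix $\mathbf p$. We first find $\mathbf D=[\mathbf d_1\dots\mathbf d_k]$ such that

$$\mathbf X\in\mathcal L,\quad\mathbf X\mathbf D=0\quad\Longrightarrow\quad\mathbf X^T\mathbf p=0.\tag{4}$$

Run the algorithm on a nondegenerate Gaussian matrix $\mathbf J$ in the affine hull. Since $\mathcal C$ has nonempty relative interior, the algorithm succeeds with positive probability.

Each direction is a function of the random seed and the earlier replies. Hence, conditional on the seed and the transcript, $\mathbf J$ is a nondegenerate Gaussian on a translate of $\{\mathbf X\in\mathcal L:\mathbf X\mathbf D=0\}$. If (4) fails, the conditional law of $\mathbf J^T\mathbf p$ has no atoms, and the answer is almost surely wrong. So some $\mathbf D$ satisfies (4).

By (4), the map $\mathbf X\mapsto\mathbf X^T\mathbf p$ on $\mathcal L$ factors linearly through $\mathbf X\mapsto\mathbf X\mathbf D$. Thus, for every $\mathbf p$, there are matrices and vectors with

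$$\mathbf X^T\mathbf p=\sum_{i=1}^k\mathbf B_i(\mathbf p)\,\mathbf X\,\mathbf d_i(\mathbf p)\qquad\text{for all }\mathbf X\in\mathcal L.$$

This is an algebraic condition on $(\mathbf p,\mathbf B_i,\mathbf d_i)$. A semialgebraic surjection has a semialgebraic section, and a semialgebraic map on $\mathbb R^n$ is $C^1$ on a dense open set [9]. We may therefore choose these functions to be differentiable at some $\mathbf p_0$.

Let $\mathbf A_i$ be the derivative of $\mathbf d_i$ at $\mathbf p_0$. Differentiating in a direction $\mathbf q$ gives

$$\mathbf X^T\mathbf q=\sum_i\mathbf B_i(\mathbf p_0)\mathbf X\mathbf A_i\mathbf q+\sum_i(\partial_{\mathbf q}\mathbf B_i)(\mathbf p_0)\,\mathbf X\mathbf d_i(\mathbf p_0).$$

The $kn$ additional equations $\mathbf X\mathbf d_i(\mathbf p_0)=0$ remove the second sum. So $\tau$ agrees with a map of Kronecker rank at most $k$ on a subspace of codimension at most $\operatorname{codim}\mathcal L+kn$. ∎

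## Appendix B: Proof of the Balance Theorem

We construct a size $\nu$ for spaces of matrices. On kernels of short equations it is close to relative dimension, but it is at least $0.9$ on each of $\mathrm{Sym}$ and $\mathrm{Skew}$. Polarization then shows that any imbalance forces $\nu$ above the relative dimension.

### B.1 The external input

A tensor on a finite set $S$ of points in the plane has one index at each point, called a *site*. Tensor products group the indices at each site, and direct sums use separate blocks at every site. A *local map* applies a linear map at each site. A site is *unused* if its space is one-dimensional. A *$q$-wire* between two sites is the tensor $\sum_{i\le q}e_i\otimes e_i$. Let $\delta(S)$ be half the perimeter of the convex hull of $S$, which for a segment is its length.

The next theorem is due to OpenAI (2026). We rely on its statement in [6, Theorem 2.1], and need only this part.

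**Theorem B.1.** *There are nonnegative functions $\Phi_S$ on complex tensors, one for each finite planar set with $|S|\ge2$, with the following properties.*

- *$\Phi_S(0)=0$ and $\Phi_S(1)=1$.*
- *$\Phi_S$ is additive on direct sums, multiplicative on tensor products, and nonincreasing under local maps.*
- *The price $\delta(S)\log\Phi_S$ is unchanged by adding an unused site.*
- *A $q$-wire of length $d$ has price $d\log q$.*

An ordinary sum is a local image of a direct sum, so $\Phi_S$ is also subadditive.

### B.2 A size for spaces of matrices

Write $\mathbb M=\mathbb C^{N\times N}$ and $\mu=\log N$. Fix $0<w\le1/4$ and put $\lambda=\sqrt{1+w^2}$. Use the sites

$$o=(0,0),\qquad a=(1,w),\qquad b=(1,-w).$$

Their half-perimeter is $\lambda+w\in[1,4/3]$.

Let $H$ be a linear space of complex matrices of any fixed size, spanned by $\mathbf X_1,\mathbf X_2,\dots$. Form $T_H=\sum_je_j\otimes\mathbf X_j$, with $j$ at $o$, the row index at $a$ and the column index at $b$. Different spanning lists give local images of one another, so we may define

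$$\nu(H)=\Phi_{\{o,a,b\}}(T_H)\big/\Phi_{\{o,a,b\}}(T_{\mathbb M}).$$

The tensor $T_{\mathbb M}$ consists of two $N$-wires of length $\lambda$. Hence $T_H$ has price

$$2\mu\lambda+(\lambda+w)\log\nu(H).\tag{5}$$

Theorem B.1 shows that $\nu$ is monotone under inclusion, subadditive under sums of spaces, and invariant under invertible elementary maps. It is additive on block-diagonal direct sums, and $\nu(\mathbb M)=1$.

**Lemma B.2.** *For subspaces $H,H_1,H_2\subseteq\mathbb M$ and operators $F,G$ on $\mathbb M$ of Kronecker rank at most $k$,*

$$\nu(H_1+H_2)+\nu(H_1\cap H_2)\le4^w\big(\nu(H_1)+\nu(H_2)\big),\tag{6}$$

$$\nu(\ker G)+\nu(\operatorname{im}G)\le(k+1)^{2w},\tag{7}$$

$$\nu(H)\le e^{3\mu w^2}\sqrt{\dim H/N^2},\tag{8}$$

$$\sqrt{\nu(\operatorname{im}(\tau-F))}\ge1-k^we^{-3\mu w^2/4}.\tag{9}$$

The wire layouts behind (8) and (9) follow those of [6, §2].

*Proof.* We begin with two observations.

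First, a map $E$ of Kronecker rank at most $q$ multiplies $\nu$ by at most $q^{2w}$. Indeed, add a $q$-wire between $a$ and $b$, and let each of these sites apply its factor of the term named by the wire. This turns $T_H$ into $T_{E(H)}$. The wire multiplies $\Phi$ by $q^{2w/(\lambda+w)}\le q^{2w}$.

Second, let $K$ be a space of block-diagonal matrices $\operatorname{diag}(\mathbf X,\mathbf Y)$. Let $K'$ be its projection to the first block, and let $K''=\{\mathbf Y:\operatorname{diag}(0,\mathbf Y)\in K\}$. Then

$$\nu(K')+\nu(K'')\le\nu(K).\tag{10}$$

To see this, choose a basis of $K$ consisting of matrices $\operatorname{diag}(0,\mathbf Y_j)$ and $\operatorname{diag}(\mathbf X_l,\mathbf Z_l)$, where the $\mathbf Y_j$ and $\mathbf X_l$ are bases of $K''$ and $K'$. Replacing each $\mathbf Z_l$ by $\xi\mathbf Z_l$ gives a tensor $T(\xi)$ that is affine in $\xi$. For $\xi\ne0$ it is a local rescaling of $T_K$, and $T(0)=T_{K'}\oplus T_{K''}$.

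By polynomial interpolation, as in [3], $T(0)^{\otimes r}$ is a linear combination of $r+1$ tensors $T(\xi)^{\otimes r}$ with $\xi\ne0$. Thus $\Phi(T(0))^r\le(r+1)\Phi(T_K)^r$. Letting $r\to\infty$ proves (10).

*Proof of (6).* Apply the map $\operatorname{diag}(\mathbf X,\mathbf Y)\mapsto\operatorname{diag}(\mathbf X+\mathbf Y,\mathbf Y)$ to $H_1\oplus H_2$. It is the identity plus one elementary map. Its image $K$ has $K'=H_1+H_2$ and $K''=H_1\cap H_2$, so (10) applies.

*Proof of (7).* Apply $\mathbf X\mapsto\operatorname{diag}(G(\mathbf X),\mathbf X)$ to $\mathbb M$. This map has Kronecker rank at most $k+1$. Its image has $K'=\operatorname{im}G$ and $K''=\ker G$.

*Proof of (8).* Let $\dim H=xN^2>0$. Add a site at $(2/3,0)$. Join it to $o$ by a $(\dim H)$-wire and to each of $a,b$ by an $N$-wire. For a basis $\mathbf X_j$ of $H$, applying the functional $(j,r,s)\mapsto(\mathbf X_j)_{rs}$ at the new site produces $T_H$. Its price is therefore at most

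$$\tfrac23(2\mu+\log x)+2\mu\sqrt{\tfrac19+w^2}\le2\mu+\tfrac23\log x+3\mu w^2.$$

Compare with (5), using $\lambda\ge1$ and $1\le\lambda+w\le4/3$.

*Proof of (9).* Add sites $a'=(-1,w)$ and $b'=(-1,-w)$. The five sites have half-perimeter $2+2w$. Regard an operator on $\mathbb M$ as a tensor with its input row and column at $a',b'$ and its output row and column at $a,b$. We bound three prices.

- The tensor $\tau$ consists of $N$-wires along the two diagonals. Its price is exactly $4\mu\lambda$.
- The tensor $F$ is a local image of $N$-wires $a'a$ and $b'b$ and a $k$-wire $ab$. Its price is at most $4\mu+2w\log k$.
- Put $H=\operatorname{im}(\tau-F)$. The tensor $\tau-F$ is a local image of $T_H$ and $N$-wires $a'o$ and $b'o$. The functional at $o$ sends $(r,s,j)$ to the $j$th coordinate of $(\tau-F)(e_re_s^T)$ in a basis of $H$. By (5), the price is at most $4\mu\lambda+(\lambda+w)\log\nu(H)$.

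Subadditivity applied to $\tau=F+(\tau-F)$ gives

$$1\le\exp\left(\frac{w\log k-2\mu(\lambda-1)}{1+w}\right)+\nu(H)^{(\lambda+w)/(2+2w)}.$$

The last exponent is at least $1/2$, and $\nu(H)\le1$. Also $2(\lambda-1)/(1+w)\ge3w^2/4$ for $w\le1/4$. This proves (9). ∎

### B.3 Polarization of subspaces

For the rest of Appendix B, assume $\mu\ge64$ and take $w=2/\sqrt\mu$. Then (8) reads $\nu(H)\le e^{12}\sqrt{\dim H/N^2}$. Applying (9) to $F=\pm\mathrm{id}$ gives

$$\nu(\mathrm{Sym}),\ \nu(\mathrm{Skew})\ge(1-e^{-3})^2>0.9.\tag{11}$$

The next proof combines two borrowed ideas. One is the averaging of subspace intersections used by Vrana and Zuiddam [13]. The other is Arıkan's polarization [2], with the standard potential for the erasure channel.

**Lemma B.3.** *Let a compact group act unitarily on $\mathbb M$ by elementary maps, and suppose $\mathbb M=\bigoplus_sU_s$ has at most two irreducible summands. Suppose $\beta_s\in[0,1]$ satisfy*
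$$\nu\Big(\bigoplus_{s\in I}U_s\Big)\ge\sum_{s\in I}\beta_s\qquad\text{for every set }I\text{ of summands}.$$
*If $H=\bigoplus_sH_s$ with $H_s\subseteq U_s$, and $x_s=\dim H_s/\dim U_s$, then*
$$\nu(H)\ge\sum_s\beta_sx_s-C\frac{\log\mu}{\sqrt\mu}.$$

*Proof.* Put $\varphi(x)=\sqrt{x(1-x)}$. We first show that every such $H$ satisfies

$$\sum_s\beta_sx_s\le\nu(H)+e^{13}\sum_s\varphi(x_s).\tag{12}$$

Let $I=\{s:x_s>1/2\}$. For $s\in I$, a complement of $H_s$ in $U_s$ has size at most $e^{12}\sqrt{1-x_s}\le e^{13}\varphi(x_s)$. The sum of $H$ and these complements contains $\bigoplus_{s\in I}U_s$. Hence
$$\sum_{s\in I}\beta_s\le\nu(H)+e^{13}\sum_{s\in I}\varphi(x_s).$$
For $s\notin I$ we have $\beta_sx_s\le\varphi(x_s)$. This proves (12).

Now draw a Haar-random group element $\gamma$, and replace $H$ by $H+\gamma H$ or by $H\cap\gamma H$, each with probability $1/2$. Both operations act separately on the summands $H_s$. The step has three properties.

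*The size barely increases.* By (6), the expected new size is at most $4^w\nu(H)\le\nu(H)+2w$.

*Each expected dimension is preserved.* The new value of $x_s$ is $x_s\pm y_s$ with a fair sign, where $y_s=x_s-\dim(H_s\cap\gamma H_s)/\dim U_s$.

*Each dimension moves toward zero or one.* Let $P$ be the orthogonal projection of $U_s$ onto $H_s$. By Schur's lemma,
$$\mathbb E\dim(H_s\cap\gamma H_s)\le\mathbb E\operatorname{tr}(P\gamma P\gamma^{-1})=x_s^2\dim U_s.$$
Writing $x=x_s$, we get $\mathbb Ey_s\ge x(1-x)$. The function $y\mapsto\frac12(\varphi(x-y)+\varphi(x+y))$ is concave and even, hence nonincreasing for $y\ge0$. By Jensen's inequality, the expected new value of $\varphi(x_s)$ is at most

$$\frac{\varphi(x^2)+\varphi(2x-x^2)}2=\varphi(x)\,\frac{\sqrt{x(1+x)}+\sqrt{(1-x)(2-x)}}2\le\frac{\sqrt3}2\varphi(x),$$

where the last step is Cauchy–Schwarz.

Perform $r$ independent steps, apply (12) to the resulting space, and take expectations. In terms of the original $H$,

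$$\sum_s\beta_sx_s\le\nu(H)+2wr+e^{13}(\sqrt3/2)^r.$$

Taking $r=\lceil4\log\mu\rceil$ finishes the proof. ∎

### B.4 Proof of Theorem 3.3

We may assume $\mu\ge64$ and $\log(k+1)\le\sqrt\mu$, since otherwise the claim holds by enlarging $C$. Put
$$\eta=\frac{\log(k\mu)}{\sqrt\mu},\qquad d_+=\frac{\dim(H\cap\mathrm{Sym})}{N^2},\qquad d_-=\frac{\dim(H\cap\mathrm{Skew})}{N^2}.$$
Since $H$ is closed under transposition, it is the direct sum of these two intersections.

The group $\mathrm U(N)\times\mathrm U(N)$ acts irreducibly on $\mathbb M$ by left and right multiplication. Lemma B.3, with one summand and $\beta=1$, gives
$$\nu(\operatorname{im}G)\ge1-d_+-d_--O(\eta).$$
Since $(k+1)^{2w}=1+O(\eta)$, inequality (7) yields

$$\nu(H)\le d_++d_-+O(\eta).\tag{13}$$

Next let $\mathrm U(N)$ act by $\mathbf X\mapsto\mathbf U\mathbf X\mathbf U^T$. The irreducible summands are $\mathrm{Sym}$ and $\mathrm{Skew}$, of dimensions $N(N\pm1)/2$. By (11) and $\nu(\mathbb M)=1$, the weights $(3/4,1/4)$ satisfy the hypothesis of Lemma B.3. The two parts of $H$ have $x_\pm=2d_\pm+O(1/N)$. Hence

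$$\nu(H)\ge\tfrac32d_++\tfrac12d_--O(\eta).\tag{14}$$

Together, (13) and (14) give $d_+-d_-\le O(\eta)$. The weights $(1/4,3/4)$ give the same bound for $d_--d_+$. ∎

## Appendix C: Proof of Theorem 3.4

Complexifying a real map preserves its rank and does not increase its Kronecker rank, so Appendix B applies to real maps.

**Part 1.** Let $F(\mathbf X)=\sum_{i\le k}\mathbf B_i\mathbf X\mathbf A_i$. Define
$$F^\dagger(\mathbf Y)=F(\mathbf Y^T)^T=\sum_i\mathbf A_i^T\mathbf Y\mathbf B_i^T.$$
On $2n\times2n$ matrices, put

$$G\begin{pmatrix}\mathbf P&\mathbf X\\\mathbf Y&\mathbf Q\end{pmatrix}=\begin{pmatrix}\mathbf P&\mathbf X-F^\dagger(\mathbf Y)\\\mathbf Y-F(\mathbf X)&\mathbf Q\end{pmatrix}.$$

Then $\operatorname{kr}G\le2k+1$. Transposition sends $(\mathbf X,\mathbf Y)$ to $(\mathbf Y^T,\mathbf X^T)$, which exchanges the equations $\mathbf Y=F(\mathbf X)$ and $\mathbf X=F^\dagger(\mathbf Y)$. So $\ker G$ is closed under transposition.

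Its symmetric and skew-symmetric parts are obtained by setting $\mathbf Y=\pm\mathbf X^T$. They are isomorphic to
$$K_\pm=\{\mathbf X:F(\mathbf X)=\pm\mathbf X^T\}.$$
These two subspaces of $\mathbb C^{n\times n}$ meet only in zero, so $\dim K_++\dim K_-\le n^2$. Theorem 3.3 bounds the difference of their dimensions. Since $K_+=\ker(\tau-F)$, we conclude that

$$\rho(n,k)\ge\frac12-C\frac{\log(k\log n)}{\sqrt{\log n}}.$$

Now apply Lemma 2.1. If $\log k\le\sqrt{\log n}$, its loss $k/n$ is absorbed into the error term. Otherwise the claim is vacuous for $C\ge1$.

**Part 2.** The upper bound follows from Proposition 3.2, Lemma 2.1 and the fact that $n$ calls always suffice.

For the lower bound, put $k=k_n(\varepsilon)$ and $\mu=\log n$. We may assume $\mu\ge256$. We may also assume $\log k\le\mu/16$, since otherwise $\log k\ge\Lambda/16$. Part 1 gives $c_0=c_0(\varepsilon_0)>0$ such that, for large $n$,

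$$\log k\ge c_0\sqrt\mu.\tag{15}$$

Apply Lemma B.2 with $N=n$ and
$$w=\frac{2\log k}{\mu}+\frac2{\sqrt\mu}\le\frac14.$$
Then $\frac34\mu w^2-w\log k\ge3$. By (9), every $F$ with $\operatorname{kr}F\le k$ has $\nu(\operatorname{im}(\tau-F))\ge e^{-1}$. By (8),

$$\rho(n,k)\ge e^{-2-6\mu w^2}\ge\exp\big(-50-48\log^2k/\mu\big).$$

On the other hand, Lemma 2.1 gives $\rho(n,k)\le\varepsilon+k/n\le2\max\{\varepsilon,n^{-1/2}\}$. Combining these bounds with (15),

$$\min\{\log(1/\varepsilon),\mu/2\}\le51+\frac{48\log^2k}{\mu}\le\Big(48+\frac{51}{c_0^2}\Big)\frac{\log^2k}{\mu}.$$

Hence $\log k\ge c\Lambda$, with $c>0$ depending only on $\varepsilon_0$. ∎
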